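# THE SMALLEST POSSIBLE BIAS FOR MIDDLE-CENSORED DATA

Claude

*Autonomous unpublished manuscript*

A lifetime is middle-censored when it falls in an independent random interval and only that interval is recorded. We ask how small the worst-case bias of an estimator of the lifetime distribution can be when the censoring law is unknown. Fix $0<\varepsilon\le 1/2$, and suppose that with probability at least $\varepsilon$ the interval carries no lifetime mass. The minimax bias is then of exact order $1/n$ for nondecreasing estimators, $1/(n\log n)$ for estimators of bounded variance, and $1/n^2$ for unrestricted estimators. If the interval is only required to have mass at most $\delta$ with probability at least $\varepsilon\delta^\alpha$ for each $\delta\in(0,1]$, these orders are raised to the power $1/(1+\alpha)$. If instead every point escapes censoring with probability at least $\varepsilon$, the first three lower bounds persist, and we show that the bound $1/n$ is sharp. The main tool for the upper bounds is a moment representation for a discounted self-consistency equation.

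*Keywords:* Middle-censoring; Self-consistency; Minimax bias; Hausdorff moment sequence; Polynomial approximation

*AMS Subject Classifications:* Primary: 62G05, 62N02; Secondary: 41A10, 44A60

## 1 INTRODUCTION

The empirical distribution function of a complete sample is unbiased. This matters whenever estimates from many small studies are averaged, since averaging reduces variance but leaves bias in place.

Under right censoring the property almost survives. The bias of the estimator of Kaplan and Meier (1958) at $t$ is at most the probability that nobody is at risk at $t$ (Gill, 1980). If $F(t)\le 3/4$ and the censoring time exceeds $t$ with probability at least $\varepsilon$, the bias is therefore at most $(1-\varepsilon/4)^n$. Slower rates arise only in the tail, where they were studied by Stute (1994).

Jammalamadaka and Mangalam (2003) introduced middle-censoring. Following Efron (1967), they defined a self-consistent estimator (SCE), and they proved its consistency when one end of the interval is constant. Jammalamadaka and Iyer (2004) studied an approximate version, and Shen (2011) treated the computation and consistency of the nonparametric maximum likelihood estimator (NPMLE). The original paper points out that a censoring interval may contain no exact observation, and assigns its mass to the midpoint. Unlike an empty risk set, an empty interval can occur at the median.

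In this paper we determine how much any estimator can do about empty intervals. Write $F$ for the lifetime distribution and $G$ for the law of the interval $I$. For $\alpha\ge0$ and $0<\varepsilon\le1/2$, consider the classes

$$\mathcal P(\alpha,\varepsilon)=\{(F,G):\ \Pr(F(I)\le\delta)\ge\varepsilon\delta^\alpha\text{ for all }0<\delta\le1\},$$

$$\mathcal A(\varepsilon)=\{(F,G):\ \Pr(x\in I)\le1-\varepsilon\text{ for all real }x\}.$$

Both are quantitative forms of the identifiability condition of Jammalamadaka and Mangalam. The case $\alpha=0$ arises, for instance, if lifetimes are capped at the end of a study and a proportion $\varepsilon$ of the intervals begin after that time. With $\kappa=1/(1+\alpha)$, the minimax bias over $\mathcal P(\alpha,\varepsilon)$ has the following exact orders.

| Estimators allowed | Minimax bias |
|---|---|
| Nondecreasing in $t$ | $n^{-\kappa}$ |
| Variance at most $1$ | $(n\log n)^{-\kappa}$ |
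| Unrestricted | $n^{-2\kappa}$ |

We also find the whole trade-off between the last two rows. The lower bounds already hold between the quartiles of $F$. The first row applies to every SCE and to the NPMLE, however empty intervals are handled. Over $\mathcal A(\varepsilon)$ the three lower bounds hold with $\kappa=1$, and we prove that the first is sharp. Whether the other two are sharp for that class is left open. We know of no earlier bounds on the attainable bias in this model.

The link between bias and polynomial approximation is well established; see Lepski *et al.* (1999), Paninski (2003) and Cai and Low (2011). The passage from $n$ to $n\log n$ is familiar from Jiao *et al.* (2015) and Wu and Yang (2016), and Ma *et al.* (2022) use Chebyshev polynomials to handle unknown sampling probabilities. Our lower bounds follow this tradition. The upper bounds need a further idea, because $F$ is determined only implicitly, by a nonlinear equation involving arbitrarily many overlapping intervals. We expand $F$ in a series whose terms can be estimated without bias, and prove that these terms form a moment sequence. The series can then be accelerated, much as Cohen *et al.* (2000) accelerate alternating series. The expansion comes from a recursive imputation rule, in the spirit of the exact simulation methods of Keane and O'Brien (1994), Mossel and Peres (2005) and Fotakis *et al.* (2022).

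Section 2 proves the lower bounds and shows that the first has a counterpart for a single fixed pair $(F,G)$. Section 3 derives the moment representation, and Section 4 constructs the estimators. Section 5 gives two examples.

## 2 LOWER BOUNDS FOR THE BIAS

Let $X\sim F$ and $I=(L,R)\sim G$ be independent, with $-\infty\le L<R\le\infty$. We observe independent copies $Z_1,\dots,Z_n$ of $Z$, where $Z=X$ if $X\notin I$ and $Z=I$ otherwise. The same letter denotes a distribution function and its measure. Put $A(x)=\Pr(x\in I)$ and $\pi=1-A$. The law $H$ of $Z$ has an exact part and a censored part,

$$P(dx)=\pi(x)F(dx),\qquad Q(dI)=F(I)\,G(dI).$$

The identifiability condition amounts to $\pi>0$ $F$-almost everywhere. It clearly holds in $\mathcal A(\varepsilon)$. It holds in $\mathcal P(\alpha,\varepsilon)$ because $F(I)\ge F\{\pi=0\}$ almost surely.

An estimator $\hat F$ is any random function of $t$, computed from the data, whose expectation exists. We measure its bias by

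$$b(\hat F)=\sup\{|E\hat F(t)-F(t)|:\ 1/4\le F(t)\le3/4\}.$$

All our lower bounds use one family of distributions. Fix $t'<t<t''$, and let $I_0=(t',t'')$. Let $U$ and $U'$ be uniform on $(t',t)$ and $(t,t'')$ respectively. Call $(F^\circ,G^\circ)$ a *background* if $F^\circ(I_0)=0$, $G^\circ$-almost every interval misses $I_0$, and $G^\circ$ has equal atoms at two disjoint $F^\circ$-null intervals $J_1,J_2$. For $\beta,\gamma\in(0,1/16]$ and $y\ge0$, put

$$F_y=\frac1{1+y}\Big\{(1-\beta-\gamma)F^\circ+\frac{y+\beta+\gamma}{y+\beta}\,(yU+\beta U')\Big\}.$$

Obtain $G_y$ from $G^\circ$ by moving mass $\gamma/(y+\beta+\gamma)$ to $I_0$, in equal parts from $J_1$ and $J_2$. Enough mass will always be available. If $H^\circ$ is the law of $Z$ under the background, its law under $(F_y,G_y)$ is

$$H_y=\frac{H_0+yU}{1+y},\qquad H_0=(1-\beta-\gamma)H^\circ+\beta U'+\gamma\,\delta_{I_0},\tag{1}$$

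while

$$u(y):=F_y((t',t])=\frac1{1+y}\Big(y+\frac{\gamma y}{y+\beta}\Big).\tag{2}$$

Thus the law of the data changes slowly with $y$, but the target bends sharply on the scale $y\approx\beta$.

**LEMMA 1** *Let $0<\rho\le1$, $\beta=\rho/(1000n)$ and $\gamma\ge\rho\beta$. If $\hat F$ is nondecreasing, then for some $y\in\{\beta,2\beta,3\beta\}$ its absolute bias under $(F_y,G_y)$ exceeds $\gamma/200$ at $t'$ or at $t$.*

*Proof* Suppose not, and let $T=\hat F(t)-\hat F(t')\ge0$. Then $|E_yT-u(y)|\le\gamma/100$ at the three values of $y$. By (1), $(1+y)^nE_yT$ is a polynomial in $y$ with nonnegative coefficients, and so is convex on $[0,\infty)$. Hence

$$E_{2\beta}T\le(1+\beta)^n\,\tfrac12(E_\beta T+E_{3\beta}T).$$

Put $\zeta=(1+2\beta)(1+\beta)^n\le1+0.004\rho$. By (2),

$$2\beta+\tfrac23\gamma-(1+2\beta)\tfrac{\gamma}{100}\le\zeta\big(2\beta+\tfrac58\gamma+\tfrac{\gamma}{100}\big).$$

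The left side exceeds $2\beta+0.656\gamma$. Since $\rho\beta\le\gamma$, the right side is at most $2\beta+0.646\gamma$, a contradiction. ■

**LEMMA 2** *Let $1\le k\le n$ and $\beta=1/(256nk)$. Let $B$ be the supremum of $|E_y\hat F(t)-F_y(t)|$ over $0\le y\le1/15$. If $\hat F(t)$ has variance at most $V$ for these $y$, then*

$$B\ge\gamma/8-2^{-k}\sqrt V.$$

*If $k=n$, then $B\ge\gamma/8$ with no condition on the variance.*

*Proof* Use the parameter $x=y/(1+y)$, restricted to $[0,W]$ with $W=k/(16n)$. The law of $Z$ is $(1-x)H_0+xU$, and $H_0$ and $U$ are mutually singular. Its density with respect to the law at $x=W$ is $1+(x-W)S$, where $S$ has mean zero and variance $1/\{W(1-W)\}$ under that law. Therefore

$$E_x\hat F(t)=\sum_{j=0}^n(x-W)^jE_W[\hat F(t)e_j],$$

where $e_j$ is the $j$th elementary symmetric polynomial in $S_1,\dots,S_n$.

The $e_j$ are orthogonal, with $E_We_j^2=\binom nj\{W(1-W)\}^{-j}$. By the Cauchy–Schwarz inequality, the terms with $j>k$ contribute at most

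$$\sqrt V\Big\{\sum_{j>k}\binom nj\Big(\frac W{1-W}\Big)^j\Big\}^{1/2}\le\sqrt V\Big\{\sum_{j>k}(e/15)^j\Big\}^{1/2}\le2^{-k}\sqrt V.$$

There are no such terms when $k=n$.

By (2), $F_y(t)$ is an affine function of $x$ plus $\gamma h(x)$, where $h(x)=(1-x)y/(y+\beta)\in[0,1]$. If the lemma fails, some polynomial $\varphi$ of degree at most $k$ therefore satisfies $|\varphi-h|\le1/8$ on $[0,W]$. Markov's inequality for polynomials gives

$$\max_{[0,W]}|\varphi'|\le\frac{2k^2}W\max_{[0,W]}|\varphi|\le\frac9{64\beta}.$$

So $\varphi$ increases by at most $9/64$ between $0$ and $\beta/(1+\beta)$. Between the same points $h$ increases by $1/\{2(1+\beta)\}>0.49$. This exceeds $9/64+1/4$, a contradiction. ■

For $1\le V\le\infty$, write

$$v_n=\min\{n,\log(nV)\}.$$

**THEOREM 1** *Let $\alpha\ge0$, $0<\varepsilon\le1/2$ and $\kappa=1/(1+\alpha)$. There is an absolute constant $c>0$ such that the following hold for $n\ge n_0(\alpha)$.*

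*(a) Every nondecreasing estimator has $b(\hat F)\ge cn^{-\kappa}$ at some pair in $\mathcal P(\alpha,\varepsilon)$ for which $F$ has a density on $(0,1)$ lying between $1/5$ and $4$.*

*(b) If an estimator has variance at most $V\in[1,\infty]$ at every $t$ and every pair in $\mathcal P(\alpha,\varepsilon)$, then the supremum of $b(\hat F)$ over this class is at least $c(nv_n)^{-\kappa}$.*

*Both statements also hold, with $\kappa=1$, for $\mathcal A(\varepsilon)$.*

*Proof* With $\beta$ as in the relevant lemma, put $\gamma=\max(\beta,\beta^\kappa/2)$. For large $n$ this is at most $1/16$. Take $t=1/2$ and $I_0=(t-\gamma,t+\gamma)$. Let $F^\circ$ be uniform on $(0,1)\setminus I_0$, and let $G^\circ$ give mass $1/2$ to each of $(2,3)$ and $(4,5)$. For $y\le1/15$, both $F_y(t')$ and $F_y(t)$ lie in $[1/4,3/4]$.

We check that $(F_y,G_y)$ belongs to the class. Put $z=y+\beta$ and $w=z+\gamma<1$. The null intervals have total probability $z/w$, and $F_y(I_0)\le w$. It therefore suffices that $z\ge\varepsilon w^{1+\alpha}$.

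- If $\gamma\le z$, this follows from $z\ge w/2$.
- If $\gamma>z$, then $w\le2\gamma=\beta^\kappa$, so $w^{1+\alpha}\le\beta\le z$.

When $\alpha=0$ we have $\gamma=\beta$ and $A\le1/2$, so the pair also lies in $\mathcal A(\varepsilon)$.

Part (a) follows from Lemma 1 with $\rho=1$. The bounds on the density can be read from the definition of $F_y$, since $\beta\le y\le3\beta$ and $\beta\le\gamma$.

For (b), use Lemma 2 with $k=\min\{n,\lceil\log_2(n^3\sqrt V)\rceil\}$, which is at most a constant times $v_n$. If $k<n$, then $2^{-k}\sqrt V\le n^{-3}\le\gamma/16$ for $n\ge4096$. In either case $B\ge\gamma/16\ge\beta^\kappa/32$. ■

The least favourable pair in Theorem 1 depends on $n$. For estimators that are distribution functions, one pair does almost as much damage.

**THEOREM 2** *Let $\hat F_n$ be any sequence of estimators that are distribution functions, and let $0<\eta_n\to0$. There is a pair in $\mathcal P(0,1/2)\cap\mathcal A(1/2)$, with $F$ continuous, at which $b(\hat F_n)\ge\eta_n/n$ for infinitely many $n$.*

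*Proof* Start with $F$ uniform on $(0,1)\cup(3,4)$, and let $G$ give mass $1/2$ to each of $(4,5)$ and $(5,6)$. Fix disjoint intervals $I_1,I_2,\dots$ inside $(1,3)$, and put $\rho_j=2^{-j-2}$.

At step $j$, apply Lemma 1 to $I_j$, with the current pair as background and with $n=n_j$, $\beta_j=\rho_j/(1000n_j)$ and $\gamma_j=\rho_j\beta_j$. Replace the current pair by the one that the lemma supplies. The bias of $\hat F_{n_j}$ at some point of $[1,3]$ now exceeds $\rho_j^2/(2\cdot10^5n_j)$. The step moves $G$ by at most $\rho_j$, and $F$ and $H$ by at most $5\beta_j$, in total variation.

Choose $n_j>n_{j-1}$ so large that this bias exceeds $2\eta_{n_j}/n_j$ and that

$$5\beta_j(n_i+1)\le2^{-j}\eta_{n_i}/n_i\qquad\text{for all }i<j.$$

The pairs converge in total variation to a pair in the stated class, with $F$ continuous and $1/4\le F\le3/4$ on $[1,3]$. Since $0\le\hat F_{n_i}\le1$, the steps after the $i$th change its bias by at most $\sum_{j>i}5\beta_j(n_i+1)\le\eta_{n_i}/n_i$. ■

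## 3 SELF-CONSISTENCY AND A MOMENT REPRESENTATION

Consider the following *run* through an infinite sequence of observations, starting with an empty stack.

- When an interval is read, place it on top of the stack.
- When an exact value $x$ is read, remove intervals from the top for as long as they contain $x$. If the stack is then empty, stop and report $x$. Otherwise discard $x$ and continue.

Let $N\le\infty$ be the number of observations read, and let $Y$ be the reported value. For $0<s<1$ and Borel sets $B$, put

$$\mu_s(B)=E[s^N;\ N<\infty,\ Y\in B].$$

If the first observation is $I$, the part of the stack above $I$ performs independent runs until one of them reports a value in $I$. That value is $Y$. Hence

$$\mu_s(B)=sP(B)+s\int\frac{\mu_s(B\cap I)}{1-\mu_s(I^c)}\,Q(dI).\tag{3}$$

For $s=1$ and a probability measure $\mu_s$, this would be the population self-consistency equation (10) of Jammalamadaka and Mangalam (2003). The useful feature of (3) is that its denominator is written in terms of the complement of $I$.

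Let $\mathcal M$ be the class of power series

$$f(s)=\sum_{j\ge1}a_js^j,\qquad a_j=\int_{[0,1]}\lambda^{j-1}\sigma(d\lambda),$$

with $\sigma$ a finite positive measure. By Hausdorff's theorem, $f\in\mathcal M$ if and only if $\sum_{i=0}^l(-1)^i\binom li a_{j+i}\ge0$ for all $j\ge1$ and $l\ge0$. So $\mathcal M$ is closed under coefficientwise limits, and under integration against a positive measure when the result is finite. The next lemma is of a classical type, going back to Kaluza (1928).

**LEMMA 3** *If $f\in\mathcal M$ and $f<1$ on $(0,1)$, then $s/(1-f(s))\in\mathcal M$.*

*Proof* With $z=1/s$, we have $f=\int\sigma(d\lambda)/(z-\lambda)$ and $s/(1-f)=1/g(z)$, where

$$g(z)=z(1-f)=z-\sigma([0,1])-\int\frac{\lambda\,\sigma(d\lambda)}{z-\lambda}.$$

In the upper half-plane, $\operatorname{Im}g\ge\operatorname{Im}z$. Also, $g$ is real and nonzero for $z>1$, where $f<1$, and for $z<0$, where $f\le0$.

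Thus $1/g$ is analytic off $[0,1]$, is real on the rest of the real line, maps the upper half-plane into the lower one, and satisfies $z/g(z)\to1$ at infinity. By the Nevanlinna representation (Akhiezer, 1965), such a function equals $\int\tau(d\lambda)/(z-\lambda)$ for a probability measure $\tau$ on $[0,1]$. ■

For $r>0$, put

$$\theta(r)=1-\mu_s(\mathbb R),\qquad s=r/(r+1).$$

**THEOREM 3** *Assume the identifiability condition. Then $N<\infty$ almost surely and $Y\sim F$. For each Borel set $B$ there is a positive measure $\Lambda_B$ on $[0,1)$ such that*

$$\Pr(N>j,\ Y\in B)=\int\lambda^j\,\Lambda_B(d\lambda),\qquad j=0,1,\dots,\tag{4}$$

*and*

$$\int\frac{\Lambda_B(d\lambda)}{1+r(1-\lambda)}\le\theta(r).\tag{5}$$

*Moreover,*

$$\theta(r)\,\Pr\{F(I)\le\theta(r)/2\}\le4/r.\tag{6}$$

*Proof* For a measure $\nu$ depending on $s$, write

$$a_\nu(x)=\int_{I\ni x}\frac s{1-\nu(I^c)}\,Q(dI).$$

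Equation (3) says that $\mu_s=sP/(1-a_{\mu_s})$. Define $\nu_0=0$ and $\nu_{j+1}=sP/(1-a_{\nu_j})$.

We claim that $\nu_j\le sF$ and that $\nu_j(B)\in\mathcal M$ for every $B$. Suppose this holds for $j$. By Lemma 3, $s/(1-\nu_j(I^c))\in\mathcal M$, and this function is at most $s/F(I)$. Hence $a_{\nu_j}(x)\in\mathcal M$ and $a_{\nu_j}(x)\le sA(x)<1$. A second use of Lemma 3, followed by integration over $x$, gives $\nu_{j+1}(B)\in\mathcal M$. Also $\nu_{j+1}\le s\pi F/(1-sA)\le sF$. The claim follows by induction.

If two power series $\nu$ agree through order $j$, the corresponding series $sP/(1-a_\nu)$ agree through order $j+1$. So $\nu_j$ agrees with $\mu_s$ through order $j$. All the coefficients are nonnegative, and we conclude that

$$\mu_s(B)\in\mathcal M,\qquad\mu_s\le sF.$$

Write $\mu_s=hF$ and $\theta=\theta(r)$, and put $D(I)=1-\mu_s(I^c)=\theta+\mu_s(I)$. We have $h=s\pi+a_{\mu_s}h$, so $h>0$ $F$-almost everywhere by identifiability. Dividing by $sh$ and integrating with respect to $F$ gives

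$$\int\frac\pi h\,dF+\int\frac{F(I)^2}{D(I)}\,dG=\frac1s.$$

By Fubini's theorem,

$$\int\pi h\,dF+\int D(I)\,dG=1,\qquad\int\pi\,dF+\int F(I)\,dG=1.$$

Combining the three identities, we obtain

$$\int\frac{\pi(1-h)^2}h\,dF+\int\frac{(D(I)-F(I))^2}{D(I)}\,dG=\frac1r.\tag{7}$$

As $r\to\infty$, the first term of (7) forces $h\to1$ in $F$-measure. Thus $N<\infty$ almost surely and $Y\sim F$. When $F(I)\le\theta/2$, the second integrand in (7) is at least $\theta/4$, because $D(I)\ge\theta$. This proves (6).

Finally, $\Pr(N=j,Y\in B)=\int\lambda^{j-1}\sigma_B(d\lambda)$ for some positive measure $\sigma_B$. These probabilities are summable, so $\sigma_B$ has no atom at $1$. The measure $\Lambda_B=\sigma_B/(1-\lambda)$ then satisfies (4). The left side of (5) equals $F(B)-\mu_s(B)$, which is at most $\theta$ because $\mu_s\le F$. ■

In $\mathcal P(\alpha,\varepsilon)$, inequality (6) gives

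$$\theta(r)\le2\{2/(\varepsilon r)\}^\kappa.\tag{8}$$

From now on, $C$ denotes constants depending only on $\alpha$ and $\varepsilon$. Since $\lambda^j\le1/\{1+j(1-\lambda)\}$, it follows from (4), (5) and (8) that

$$\Pr(N>j)\le Cj^{-\kappa},\qquad\sum_{j=0}^n\Pr(N>j)\le Cn^{1-\kappa}.\tag{9}$$

For $\alpha=0$, the second bound uses $EN=\lim_{r\to\infty}(r+1)\theta(r)\le4/\varepsilon$.

For $\mathcal A(\varepsilon)$ we use a *pruned run*, in which an interval disjoint from the current top of the stack is discarded. We do not claim (4) for pruned runs.

**PROPOSITION 1** *Let $q$ be the probability that two independent intervals from $G$ are disjoint. If $q>0$, a pruned run has $EN\le2/q$ and $Y\sim F$. In $\mathcal A(\varepsilon)$ we have $q\ge\varepsilon^2/2$, so (9) holds for pruned runs with $\kappa=1$.*

*Proof* The stay of an interval $I$ on the stack consists of independent trials. Each trial reads one observation and, if that is an interval $J$ meeting $I$, continues until $J$ is removed. The stay ends with the first trial that yields a value in $I$. Let $\omega_I$ be the sub-probability law of that value.

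Suppose that $\omega_J\le F(\cdot\mid J)$ for the intervals placed above $I$. Note that $P+\int F(\cdot\mid J)\,Q(dJ)=F$. So a trial yields a value in $B\subset I$ with probability at most $F(B)$. It finishes without removing $I$ with probability at most $F(I^c)$, since a discarded $J$ has $F(I^c\mid J)=1$. Hence $\omega_I\le F(\cdot\mid I)$.

To justify the supposition, count a stay as unfinished if the stack above it exceeds a given height, and use induction on that height. Letting the height increase gives these bounds for all stays. In particular, the law of $Y$ is dominated by $F$, and the expected number of trials for $I$ is at most $1/F(I)$.

Each trial places an interval $J$ meeting $I$ on the stack with probability $F(J)G(dJ)$, and the factor $F(J)$ cancels against the bound on the number of trials for $J$. The expected number of observations read at stack height $j$ is therefore at most

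$$\Pr(I_i\cap I_{i+1}\ne\emptyset\text{ for all }1\le i<j)\le(1-q)^{\lfloor j/2\rfloor},$$

where the $I_i$ are independent with law $G$. Summing over $j\ge0$ gives $EN\le2/q$. Thus the run stops, and $Y\sim F$.

In $\mathcal A(\varepsilon)$ we have $\Pr(L\ge x)+\Pr(R\le x)\ge\varepsilon$ for all $x$. The point $\tau=\inf\{x:\Pr(R\le x)\ge\varepsilon/2\}$ is then finite, and both $\Pr(R\le\tau)$ and $\Pr(L\ge\tau)$ are at least $\varepsilon/2$. Hence $q\ge\varepsilon^2/2$. ■

## 4 ESTIMATORS WITH SMALLEST BIAS

Let $n\ge4$ and $m=\lfloor n/2\rfloor$. For $i=1,\dots,m$, start a run at $Z_i$ and let it read at most $m$ observations. Denote its length and value by $N_i$ and $Y_i$. If it has not stopped, set $N_i=\infty$ and $Y_i=0$. Our first estimator is the distribution function

$$\tilde F(t)=\frac1m\sum_{i=1}^m\mathbf 1\{Y_i\le t\}.$$

For the second, fix an integer $1\le k\le n/4$ and put $d=\lfloor n/(4k)\rfloor$. Let $K$ be the Fejér polynomial of degree $k-1$, defined by

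$$K(\cos^2\phi)=\Big(\frac{\sin k\phi}{k\sin\phi}\Big)^2.$$

Put

$$p(\lambda)=\lambda^{kd}K(\lambda^d)=\sum_lp_l\lambda^l,\qquad w(j)=\sum_{l\ge j}p_l.$$

Then $p(1)=1$, $w(j)=1$ for $j\le kd$, and $w(j)=0$ for $j>m$. Using unpruned runs, define

$$\hat F_k(t)=\frac1m\sum_{i=1}^m w(N_i)\,\mathbf 1\{Y_i\le t\}.$$

Neither estimator requires knowledge of $G$.

**THEOREM 4** *For every pair in $\mathcal P(\alpha,\varepsilon)$ and every real $t$,*

$$|E\tilde F(t)-F(t)|\le Cn^{-\kappa},\qquad\operatorname{Var}\tilde F(t)\le Cn^{-\kappa},$$

$$0\le F(t)-E\hat F_k(t)\le C(nk)^{-\kappa},\qquad\operatorname{Var}\hat F_k(t)\le C(n^{-\kappa}+36^kn^{-2\kappa}).$$

*In $\mathcal A(\varepsilon)$, the bounds for $\tilde F$ hold with $\kappa=1$ if pruned runs are used.*

*Proof* The absolute bias of $\tilde F$ is at most $\Pr(N>m)$, which is bounded by (9).

For its variance, put $\xi_i=\mathbf 1\{Y_i\le t\}$. For $j<m$, the variable $\xi_i\mathbf 1\{N_i\le j\}$ depends only on $Z_i,\dots,Z_{i+j-1}$ and is independent of $\xi_{i+j}$. Hence $|\operatorname{Cov}(\xi_i,\xi_{i+j})|\le\Pr(N>j)$, and (9) gives the bound. These arguments apply equally to pruned runs.

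Now let $B=(-\infty,t]$. By (4),

$$E\hat F_k(t)=\sum_lp_l\Pr(N\le l,\ Y\in B)=F(t)-\int p\,d\Lambda_B.\tag{10}$$

On $[0,1)$ we have $0\le K(x)\le\min\{1,1/(k^2(1-x))\}$ and $1-\lambda^d\ge d\lambda^{kd}(1-\lambda)$. With $r=k^2d\ge nk/8$, it follows that

$$0\le p(\lambda)\le\min\Big\{1,\frac1{r(1-\lambda)}\Big\}\le\frac2{1+r(1-\lambda)}.$$

By (5), the integral in (10) lies between $0$ and $2\theta(r)$. The bias bound now follows from (8).

For the variance, note that $k^2K(x^2)$ is the square of the Chebyshev polynomial of the second kind of degree $k-1$. By the three-term recurrence, the absolute coefficients of that polynomial sum to at most $(1+\sqrt2)^{k-1}$. Hence $|w|\le6^k$.

Put $\ell=kd\ge n/8$ and split $\hat F_k(t)$ according to whether $N_i\le\ell$. The part with $N_i\le\ell$ has unit weights, and its variance is at most $Cn^{-\kappa}$ by the covariance argument above. The other part is at most $6^kM/m$ in absolute value, where $M=\#\{i:N_i>\ell\}$. For $j\ge1$, the event $\{N_i>\min(j,\ell)\}$ is independent of the run starting at $Z_{i+j}$. Thus

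$$\Pr(N_i>\ell,\ N_{i+j}>\ell)\le\Pr(N>\min(j,\ell))\Pr(N>\ell).$$

Summing and using (9), we get $EM^2\le Cn^{2-2\kappa}$. This completes the proof. ■

**THEOREM 5** *Fix $\alpha\ge0$ and $0<\varepsilon\le1/2$. For $n\ge n_0(\alpha,\varepsilon)$, the minimax value of $b(\hat F)$ over $\mathcal P(\alpha,\varepsilon)$ is, up to factors depending only on $\alpha$ and $\varepsilon$:*

*(a) $n^{-\kappa}$ among nondecreasing estimators;*

*(b) $\big(n\min\{n,\log(nV)\}\big)^{-\kappa}$ among estimators with variance at most $V$, for every $1\le V\le\infty$.*

*Over $\mathcal A(\varepsilon)$, the minimax value among nondecreasing estimators is of order $1/n$. The same orders hold if $b$ is replaced by the supremum of the absolute bias over all $t$.*

*Proof* The lower bounds are Theorem 1. The estimator $\tilde F$ gives the upper bounds for nondecreasing estimators. For (b), take

$$k=\min\{\lfloor n/4\rfloor,\ \lfloor\log_{36}(n^\kappa V)\rfloor\}.$$

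For large $n$, this $k$ is of the order of $v_n$, and Theorem 4 gives $\operatorname{Var}\hat F_k(t)\le Cn^{-\kappa}V\le V$. ■

When $\alpha=0$ and $V=1$, this estimator has bias $O(1/(n\log n))$ and variance $O(1/n)$. Giving up monotonicity thus gains a logarithm without changing the order of the variance. Any polynomial bound on the variance allows no further gain in order, and bias of order $n^{-2}$ requires exponentially large variance. We make no claim that these estimators are efficient, and we have not bounded the bias of the SCE from above.

## 5 ILLUSTRATIVE EXAMPLES

First let $G$ give probability $1-\varepsilon$ to one bounded interval $I_0=(t',t'')$, and the rest to $F$-null intervals. Let $t$ lie in $I_0$, to the left of its midpoint. Put $u=F((t',t])>0$ and $\lambda_0=1-\varepsilon F(I_0)$.

If $I_0$ contains exact observations, the SCE shares the censored mass equally among them, which introduces no bias. Otherwise the midpoint convention sends all of that mass to the right of $t$. The bias of the SCE at $t$ is therefore

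$$-(1-\varepsilon)\,u\,\lambda_0^{\,n-1}.$$

When $F(I_0)=2u=1/(\varepsilon n)$, this is approximately $-(1-\varepsilon)/(2e\varepsilon n)$.

Solving (3) in the same example gives $\Pr(N>j,Y\le t)=(1-\varepsilon)u\lambda_0^{j-1}$ for $j\ge1$. By (10), the bias of $\hat F_k$ is

$$-(1-\varepsilon)\,u\,p(\lambda_0)/\lambda_0.$$

The improvement consists in replacing $\lambda^n$ by a polynomial that falls away from $1$ over a distance of order $1/(nk)$ instead of $1/n$. Theorem 3 shows that this same polynomial works however many intervals there are and however they overlap.

Finally, consider the simulation design of Jammalamadaka and Mangalam (2003), in which $L$ and $R-L$ are independent exponential variables with mean $5$. Here $A(x)=(x/5)e^{-x/5}\le1/e$ for $x>0$, and two independent intervals are disjoint with probability $q=1/2$. By Proposition 1, a pruned run reads at most four observations on average. The corresponding estimator $\tilde F$ has absolute bias at most $4/\lfloor n/2\rfloor$, at every $t$ and for every lifetime distribution.

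## References

Akhiezer, N. I. (1965). *The Classical Moment Problem.* Oliver and Boyd, Edinburgh.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, **39**, 1012–1041.

Cohen, H., Rodriguez Villegas, F. and Zagier, D. (2000). Convergence acceleration of alternating series. *Experiment. Math.*, **9**, 3–12.

Efron, B. (1967). The two-sample problem with censored data. *Proc. Fifth Berkeley Symp. Math. Stat. Probab.*, Vol. 4, pp. 831–853.

Fotakis, D., Kalavasis, A. and Tzamos, C. (2022). Perfect sampling from pairwise comparisons. arXiv:2211.12868.

Gill, R. D. (1980). *Censoring and Stochastic Integrals.* Mathematical Centre Tracts 124, Amsterdam.

Jammalamadaka, S. R. and Iyer, S. K. (2004). Approximate self consistency for middle-censored data. *J. Statist. Plann. Inference*, **124**, 75–86.

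Jammalamadaka, S. R. and Mangalam, V. (2003). Nonparametric estimation for middle-censored data. *J. Nonparametr. Stat.*, **15**, 253–265.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory*, **61**, 2835–2885.

Kaluza, T. (1928). Über die Koeffizienten reziproker Potenzreihen. *Math. Z.*, **28**, 161–170.

Kaplan, E. L. and Meier, P. (1958). Nonparametric estimation from incomplete observations. *J. Amer. Statist. Assoc.*, **53**, 457–481.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, **4**, 213–219.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, **113**, 221–253.

Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inform. Theory*, **68**, 5314–5339.

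Mossel, E. and Peres, Y. (2005). New coins from old: computing with unknown bias. *Combinatorica*, **25**, 707–724.

Paninski, L. (2003). Estimation of entropy and mutual information. *Neural Comput.*, **15**, 1191–1253.

Shen, P.-S. (2011). The nonparametric maximum likelihood estimator for middle-censored data. *J. Statist. Plann. Inference*, **141**, 2494–2499.

Stute, W. (1994). The bias of Kaplan–Meier integrals. *Scand. J. Statist.*, **21**, 475–484.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, **62**, 3702–3720.
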